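# The Limits of Taming an Incomplete Factor Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double-selection test of Feng, Giglio, and Xiu assumes that the observed factors price all test assets exactly, and it allows $s=o(T^{1/4})$ relevant controls among $p$ candidates. We determine how far root-$T$ inference can be extended when pricing errors remain. We consider independent Gaussian observations with bounded variances, $p\ge s^3$, at least $T^{1/2}$ assets, and $s\log p$ below a small multiple of $T^{1/3}$. We find the minimax rate for the projection risk price, with no logarithmic gap, as the strength of the controls ranges from zero to a small multiple of $1/(s\log p)$. This is the largest order that well-conditioned factors can have. At that order, the rate is $T^{-1/2}+(s\log p)^{9/5}/T$, so root-$T$ estimation is possible if and only if $s\log p=O(T^{5/18})$. The usual two-pass regression can fail beyond $s=T^{1/4}$, even with the correct controls. The lower bound holds when every factor is traded. The matching estimator uses exhaustive search and requires bounds on sparsity, strength, and variances as inputs.

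Key words: Risk Price, Pricing Errors, Post-Selection Inference, Minimax Lower Bound, Weak Factors.

## 1 Introduction

A newly proposed factor must be judged against hundreds of predecessors. Feng, Giglio, and Xiu (2017, henceforth FGX) make this comparison feasible by combining two-pass regressions with double selection. With $n$ assets, $T$ periods, and $s$ relevant controls among $p$, their Theorem 1 gives a root-$T$ normal estimator of the new factor's risk price when
$$s^2T^{1/2}(n^{-1}+T^{-1})\log(n\vee p\vee T)\to0 .$$
The theorem treats the zoo as complete, in that the observed factors explain expected returns exactly. Can this assumption be removed, and if so, how many controls can one afford?

The question arises within FGX's own application. They test factors year by year and conclude that later research found new priced factors. If that conclusion is right, the earlier tests used an incomplete zoo. Even their most recent specifications have cross-sectional $R^2$s between 70% and 78%.

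This paper answers the question for independent Gaussian data. We keep the two sparse cross-sectional projections of FGX and allow the pricing equation a residual. Let $L=s\log p$, and let $\kappa$ denote the smallest strength with which a sparse combination of controls covaries with returns. In the range of dimensions given in Corollary 1, the minimax rate is
$$\frac1{\sqrt T}+\frac1T\min\left\{\frac L{\bar\kappa},\Big(\frac L{\bar\kappa^2}\Big)^{3/5}\right\},\qquad \bar\kappa=\kappa\vee\sqrt{L/T}.$$
Bounded return variances force $\kappa\lesssim1/L$ for well-conditioned factors. At this best order, the root-$T$ boundary is $L\asymp T^{5/18}$. The exponent $1/4$ can therefore be improved despite pricing errors, but only to $5/18$.

The intuition is as follows. Selection leaves errors of variance $R^2=L/(\bar\kappa^2T)$ in the fitted combinations of controls, and the bias of the risk price is bilinear in these errors. Directions weaker than a cutoff $\tau$ contribute at most $\tau R^2$. Returns have enough variance for only $O(1/\tau)$ stronger directions, whose contribution can be estimated with error $\tau^{-3/2}/T$. Our estimator finds these directions and balances the two terms. Our lower bound builds a zoo in which this balance cannot be improved.

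The scope differs from that of FGX. We test one factor, exclude serial dependence, and make no claim of computational efficiency. The lower bound beyond $T^{-1/2}$ is proportional to the size of the pricing errors, so it does not apply to a complete zoo.

Our paper relates first to inference in imperfect pricing models. Hall and Inoue (2003) and Kan et al. (2013) derive misspecification-robust variances in fixed dimension, and our limiting variance is of their type. Anatolyev and Mikusheva (2022) use sample splitting for a fixed number of weak factors under correct specification. Giglio et al. (2021) study risk premia with weak latent factors.

A second strand concerns high-dimensional nuisance parameters. Double selection is due to Belloni et al. (2014). For a coefficient in sparse linear regression with unknown design, the optimal rate is $T^{-1/2}+L/T$ (Cai and Guo (2017)). Bennett et al. (2023) allow weakly identified nuisance functions, under a condition analogous to our projection (2), but require the moment restriction to hold exactly. We know of no earlier minimax rate for a misspecified two-pass regression with selected controls.

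Finally, we borrow several techniques. Second-order bias correction goes back to Bickel and Ritov (1988) and Robins et al. (2008). The trade-off in $\tau$ is that of quadratic functionals in inverse problems; see Butucea and Meziani (2011) and Kroll (2018). There the operator's eigenvectors are known, whereas we must find the relevant directions among $p$ factors, possibly with $p\gg T$. Our lower bound combines sparse mixtures (Ingster et al. (2010)) with the soft-covering idea of Wyner (1975), applied to a sparse superposition code (Joseph and Barron (2012)).

Section 2 presents the model and the estimator. Section 3 gives the lower bound, and Section 4 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

We observe $T$ independent copies of a jointly Gaussian vector $(\tilde r_t,g_t,h_t)$, consisting of $n$ returns, one new factor, and $p$ controls. All means and covariances are unknown. We work with
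$$r_t=n^{-1/2}(I-n^{-1}\iota_n\iota_n^\top)\tilde r_t ,$$
where $\iota_n$ is a vector of ones. This removes the zero-beta rate and turns inner products into cross-sectional covariances.

Write $\mu=\mathrm E r_t$, $C_g=\mathrm{Cov}(r_t,g_t)$, and $C_h=\mathrm{Cov}(r_t,h_t)$. The two cross-sectional projections are
$$\mu=C_g\lambda_g+C_h\lambda_h+\alpha,\qquad C_g^\top\alpha=0,\quad C_h^\top\alpha=0,\tag{1}$$
$$C_g=C_h\chi+C_e,\qquad C_h^\top C_e=0.\tag{2}$$
The target $\lambda_g=C_e^\top\mu/\|C_e\|^2$ is the population two-pass coefficient. FGX impose $\alpha=0$.

Let $\|\delta\|_h^2=\mathrm{Var}(\delta^\top h_t)$, and fix $K\ge10$. The class $\mathcal P=\mathcal P(n,p,s,\kappa)$ consists of the economies for which some $\lambda_h,\chi$ in (1)–(2) satisfy the following assumptions.

**Assumption 1** (Moments). *Each of $\mathrm E\|r_t\|^2$, $\mathrm{Var}(g_t)$, $\|\lambda_h\|_h^2$, $\|\chi\|_h^2$, and $\|C_e\|^{-2}$ is at most $K$.*

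**Assumption 2** (Sparsity). *The union of the supports of $\lambda_h$ and $\chi$ has at most $s$ elements.*

**Assumption 3** (Strength). *$\|C_h\delta\|^2\ge\kappa\|\delta\|_h^2$ for every $2s$-sparse $\delta$.*

The bound on $\mathrm E\|r_t\|^2$ holds whenever each raw return has second moment at most $K$. We allow $\kappa=0$. Define
$$L=s\log p,\qquad\bar\kappa=\kappa\vee\sqrt{L/T},\qquad\Phi=\min\{L/\bar\kappa,\ (L/\bar\kappa^2)^{3/5}\}.$$
Our theorems concern sequences with
$$T\to\infty,\qquad p\to\infty,\qquad 2\le s\le p,\qquad\bar\kappa L\le c_0,\tag{3}$$
where $c_0\le1$ is a small absolute constant. The last condition says that $\kappa\le c_0/L$ and $L^3\le c_0^2T$.

### 2.2 Challenges Posed by an Incomplete Zoo

FGX assume that the sparse eigenvalues of the cross-sectional design stay away from zero. In a large zoo with bounded variances, the smallest population sparse eigenvalue must vanish.

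**Proposition 1.** *Suppose $\mathrm E\|r_t\|^2\le K$, every control has variance at most $K$, $p\ge s^3$, and $p$ is sufficiently large. If $\|C_h\delta\|^2\ge\kappa'\|\delta\|^2$ for all $2s$-sparse $\delta$, then $\kappa'\lesssim K^2/L$.*

If the sparse eigenvalues of $\mathrm{Var}(h_t)$ are bounded away from zero and infinity, it follows that $\kappa\lesssim1/L$. The restriction on $\kappa$ in (3) then costs only a constant. The zoo constructed in Section 3 attains this order.

This unavoidable weakness interacts with pricing errors, even when there is nothing to select.

**Proposition 2.** *Let $p=s\to\infty$, $s^2=o(T)$, and $n\ge s+3$. There are economies in $\mathcal P(n,s,s,1/s)$ with $\lambda_g=0$ and every control priced, in which the two-pass regression on all factors gives*
$$\widehat\lambda_g^{\,\mathrm{OLS}}=-(1+o_p(1))\,s^2/T+O_p(T^{-1/2}).$$

Passing $s=T^{1/4}$ therefore requires more than recovering the correct controls.

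### 2.3 A Bias-Corrected Two-Pass Approach

For $i\in\{g,\mu\}$, write $y_i=C_h\theta_i+w_i$, where
$$(y_g,\theta_g,w_g)=(C_g,\chi,C_e),\qquad(y_\mu,\theta_\mu,w_\mu)=(\mu,\ \lambda_h+\lambda_g\chi,\ \alpha+\lambda_gC_e).$$
Each $\theta_i$ is $s$-sparse, $C_h^\top w_i=0$, and $\lambda_g=w_g^\top w_\mu/w_g^\top w_g$.

Choose $\varrho\le1/8$ and put $T_0=\lfloor\varrho T\rfloor$. Form six blocks of $T_0+1$ observations, numbered 1 to 6, and call the remaining observations block 0. A superscript $(\ell)$ marks a sample mean or unbiased sample covariance from block $\ell$. Set
$$\epsilon=\sqrt{L/T_0},\qquad R=\frac{\epsilon}{\kappa\vee\epsilon},\qquad\tau=(R^2T_0)^{-2/5}.$$

An *atom* is a linear combination of at most $2s$ controls, with additive constants ignored. For a linear space $V$ of combinations of controls, let $\mathcal W_j(V)$ be the family of spaces spanned by $V$ and at most $j$ atoms. Let $\widehat{\mathcal E}^{(\ell)}(W)$ be the explained sample variance, summed over assets, in the time-series regression of $r_t$ on a constant and $W$.

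The estimator is computed as follows.

**(1) Variable Selection**

(1.a) For each $i$, let $\widehat\theta_i$ minimize $\|\widehat y_i^{(1)}-\widehat C_h^{(1)}\theta\|$ over $s$-sparse $\theta$, subject to $\theta^\top h_t$ having sample variance at most $9K^3$ in block 1.

(1.b) Choose $(j_2,V_2)$, and then $(j_3,V_3)$, to come within $\tau$ of the respective suprema
$$\sup_{j\ge0,\ W\in\mathcal W_j(\{0\})}\{\widehat{\mathcal E}^{(2)}(W)-\tau j\},\qquad\sup_{j\ge0,\ W\in\mathcal W_j(V_2)}\{\widehat{\mathcal E}^{(3)}(W)-40\tau j\}.$$
Let $F_t$ be a basis of $V_3$ with identity sample covariance in block 3, and put $C_F=\mathrm{Cov}(r_t,F_t)$.

**(2) Post-selection Estimation**

Compute $\widehat w_i=\widehat y_i^{(0)}-\widehat C_h^{(0)}\widehat\theta_i$ and $B=(\widehat C_F^{(4)\top}\widehat C_F^{(4)}+\tau I)^{-1}$. Then set
$$U_{ij}=\widehat w_i^\top\widehat C_F^{(5)}B\,\widehat C_F^{(6)\top}\widehat w_j,\qquad\widehat\lambda_g=\frac{\widehat w_g^\top\widehat w_\mu-U_{g\mu}}{\widehat w_g^\top\widehat w_g-U_{gg}}.\tag{4}$$
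If $\tau R\ge\epsilon$, skip (1.b) and take $U_{ij}=0$.

Step (1.a) is a best-subset version of FGX's two selections. Step (1.b) selects on time-series fit instead. It locates the directions in which the mistakes of (1.a) can be measured, and $U_{ij}$ estimates their effect.

### 2.4 Statistical Inference

Let a dot denote subtraction of the population mean. Define
$$\varphi_t=\frac{C_e^\top\dot r_t\,(1-\lambda_g\dot g_t-\lambda_h^\top\dot h_t)+\alpha^\top\dot r_t\,(\dot g_t-\chi^\top\dot h_t)}{\|C_e\|^2},\qquad\Omega=\mathrm{Var}(\varphi_t).$$
Let $\widehat\Omega$ be the sample variance of this expression in block 5, using block means and replacing $(C_e,\alpha,\chi,\lambda_h,\lambda_g)$ by
$$(\widehat w_g,\ \widehat w_\mu-\widehat\lambda_g\widehat w_g,\ \widehat\theta_g,\ \widehat\theta_\mu-\widehat\lambda_g\widehat\theta_g,\ \widehat\lambda_g).$$

**Theorem 1.** *Under (3), the following statements hold uniformly over $\mathcal P$, with no restriction on $n$.*

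*(a) If $\varrho=1/8$, then $\widehat\lambda_g-\lambda_g=O_p(T^{-1/2}+\Phi/T)$.*

*(b) If $\Phi=o(T^{1/2})$ and $\varrho=T^{-1/7}\vee(\Phi/\sqrt T)^{1/2}$, then $\widehat\Omega/\Omega\xrightarrow{p}1$ and*
$$T^{1/2}\,\widehat\Omega^{-1/2}(\widehat\lambda_g-\lambda_g)\xrightarrow{\mathcal L}\mathcal N(0,1).$$

## 3 The Limits of Inference

### 3.1 Constructing the Data-Generating Process

Suppose (3) holds, $p\ge s^3$, and $n\ge\sqrt T$. Set
$$k=\lfloor1/(504\bar\kappa)\rfloor,\qquad m=k\vee\lceil(Lk^2)^{2/5}\rceil,\qquad s'=\lfloor s/2\rfloor,\qquad N=\lfloor p/(4s')\rfloor.$$
The controls are built from shocks $f_t\sim\mathcal N(0,I_{2k+m})$. The first $2k$ shocks are the *leading* ones, and the last $m$ form the *tail*. For $\nu\in\{0,1\}$, define
$$\Lambda=\mathrm{diag}\big(I_k,\ 2I_k,\ \tfrac mkI_m\big),\qquad A=(k\Lambda)^{-1/2},\qquad\Gamma_\nu=\mathrm{diag}\big(\tfrac1kI_{2k},\ \nu\tfrac{k^2}{m^3}I_m\big).$$

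Draw independent vectors $Z_{\nu lj}\sim\mathcal N(0,\Gamma_\nu)$ for $\nu\in\{0,1\}$, $l\le s'$, and $j\le N$. Each vector $Z$ supplies two controls, $Z^\top f_t$ and $(\Lambda Z)^\top f_t$. Fill any remaining positions with controls $Z^\top f_t$, using further independent draws from $\mathcal N(0,\Gamma_0)$. Denote the collection of all these vectors by $\mathcal Z$. The same zoo is used under both hypotheses.

Under hypothesis $\nu$, draw $j_1,\dots,j_{s'}$ independently and uniformly from $\{1,\dots,N\}$, and put
$$\xi=\frac\sigma{\sqrt{s'}}\sum_{l=1}^{s'}Z_{\nu lj_l},\qquad\sigma^2=c_1L/T,\qquad c_1=10^{-3}.\tag{5}$$
Split $q=\xi^\top A^{-2}\xi$ into its leading part $q_1$ and its tail part $q_2$. For $a\in(0,1]$, let $\mu_0=aq_1/(1+q_1)$. With further independent standard normal shocks $z_t,u_t$, set
$$g_t=\mu_0+\xi^\top f_t+z_t,\qquad r_t=\big(g_t,\ \ a+\xi^\top f_t+u_t,\ \ Af_t\big).\tag{6}$$

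The coordinates of $r_t$ refer to a fixed orthonormal system perpendicular to $\iota_n$, and raw returns are $\sqrt n\,r_t$. There is room for this system because $Lk^2\le T$ implies $2k+m=o(\sqrt T)$. Every factor is a portfolio of the test assets. The variable $\mu_0z_t+au_t$ prices all assets, so Sharpe ratios are at most $\sqrt2$.

Lemma 5 shows that $\lambda_g=0$ under hypothesis 0, while $|\lambda_g|\asymp aq_2$ under hypothesis 1. The leading shocks make the controls strong enough to satisfy Assumption 3. However, so many sparse combinations have similar leading parts that these parts do not reveal which controls enter (5). The hypotheses can be distinguished only through the tail, where the signal is too diffuse to detect.

### 3.2 Minimax Results

Let $\mathcal P_a\subset\mathcal P$ contain the economies in which $\|\alpha\|\le a$, every factor is a portfolio of the test assets, and the time-series projection of $g_t$ on $h_t$ is $s$-sparse. The last requirement is the third sparsity condition of FGX.

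**Theorem 2.** *Suppose (3) holds, $p\ge s^3$, and $n\ge\sqrt T$. There is an absolute constant $c>0$ such that, for all large $T$, every $a\in(0,1]$, and every test,*
$$\sup_{P\in\mathcal P_a:\ \lambda_g=0}P(\text{reject})+\sup_{P\in\mathcal P_a:\ |\lambda_g|\ge c(T^{-1/2}+a\Phi/T)}P(\text{accept})\ \ge\ 0.9 .$$

Thresholding an estimator produces a test. Hence, for every estimator, there is an economy in $\mathcal P$ where its error is at least $c(T^{-1/2}+\Phi/T)/2$ with probability at least $0.4$. Together with Theorem 1(a), this gives our main conclusion.

**Corollary 1.** *Suppose (3) holds, $p\ge s^3$, and $n\ge\sqrt T$. The minimax rate in probability over $\mathcal P$ is $T^{-1/2}+\Phi/T$. In particular:*

1. *A uniformly root-$T$ consistent estimator exists if and only if $\kappa\gtrsim\min\{LT^{-1/2},\,L^{1/2}T^{-5/12}\}$.*
2. *If $\kappa\asymp1/L$, the rate is $T^{-1/2}+L^{9/5}/T$, and root-$T$ estimation is possible if and only if $L=O(T^{5/18})$.*
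3. *If $\kappa=0$, the rate is $\min\{\sqrt{L/T},\,T^{-2/5}\}$, so root-$T$ estimation is impossible even for $s=2$.*

The same rates hold over $\mathcal P_a$ for any fixed $a>0$, however small.

## 4 Conclusion

In the Gaussian model studied here, valid inference on a new factor does not require a complete zoo. Bounded return variances play two roles. They force a large set of well-conditioned controls to be weak, which magnifies the effect of pricing errors. They also limit the number of directions in which this effect is large, which makes a correction possible. For the strongest controls, the two forces balance at $s\log p\asymp T^{5/18}$. We leave open whether this boundary can be reached in polynomial time or with dependent data.

## Appendix A Technical Details

### A.1 Notation

We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Constants in $\lesssim$ depend only on $K$, and $x\lesssim_p y$ means $x=O_p(y)$. Upper bounds are proved along an arbitrary sequence of economies in $\mathcal P$, which gives uniformity.

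Assumption 1 implies $|\lambda_g|\le K$, $\|w_i\|\le K$, and $\|\theta_i\|_h^2\le4K^3$. For both choices of $\varrho$, eventually $T_0\ge T^{5/6}$, so $L\le T_0^{2/5}$. Consequently,
$$\epsilon\le R\le1,\quad T_0^{-2/5}\le\tau\le1,\quad\epsilon^2\le T_0^{-3/5},\quad\epsilon\le R\sqrt\tau,\quad\tau R^2=\tau^{-3/2}/T_0.\tag{A.1}$$
The fourth relation is equivalent to $(\kappa\vee\epsilon)^3L\le1$, which follows from $\kappa\le1/L$ and $L\le T_0^{2/5}$. Because $\kappa\vee\epsilon\ge\bar\kappa$, we also have
$$\min\{\epsilon R,\tau R^2\}\le\Phi/T_0.\tag{A.2}$$

### A.2 Technical Tools

We use four standard Gaussian facts.

**(G1)** For a jointly Gaussian vector $X$ and scalar $Y$, the sample covariance $\widehat{\mathrm{Cov}}(X,Y)$ from $M+1$ observations is unbiased. By Isserlis' formula, its covariance matrix is at most $2\mathrm{Var}(Y)\mathrm{Var}(X)/M$.

**(G2)** For $d\le M$, the singular values of an $M\times d$ standard Gaussian matrix lie within $\sqrt d+\sqrt{2x}$ of $\sqrt M$ with probability at least $1-2e^{-x}$. A centered Gaussian vector with covariance $\Sigma$ has norm at most $\sqrt{\mathrm{tr}\,\Sigma}+\sqrt{2x\|\Sigma\|}$ with probability at least $1-e^{-x}$. See Davidson and Szarek (2001).

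**(G3)** There are absolute constants $K_0\ge1$ and $c>0$ with the following property. Let $\mathbf Z$ have $k\ge K_0s\log p$ rows, at most $p$ columns, and independent $\mathcal N(0,1/k)$ entries. With probability at least $1-2e^{-ck}$, all $2s$-sparse $x$ satisfy $\|x\|^2/2\le\|\mathbf Zx\|^2\le2\|x\|^2$. See Baraniuk et al. (2008).

**(G4)** If $x_1,\dots,x_M$ have pairwise distances at least $\rho$ and $G$ is standard Gaussian, then $\mathrm E\max_jG^\top x_j\gtrsim\rho\sqrt{\log M}$. This is Sudakov's inequality; see Vershynin (2018, Section 7.4).

We fix $c_0=1/(1008K_0)$, which ensures $k\ge K_0L$ in Section 3.1.

### A.3 Proof of Main Theorems

*Proof of Theorem 1.* Define
$$\Delta_i=\theta_i-\widehat\theta_i,\qquad x_i=C_h\Delta_i,\qquad\zeta_i=\widehat y_i^{(0)}-\widehat C_h^{(0)}\theta_i-w_i .$$
Then $\widehat w_i=w_i+x_i+\tilde\zeta_i$, where $\tilde\zeta_i=\zeta_i+(\widehat C_h^{(0)}-C_h)\Delta_i$. Block 0 eventually has at least $T/5$ observations. Lemma 2 and (G1) give
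$$\|x_i\|^2\lesssim_p\epsilon R\le R^2,\qquad\|\zeta_i\|\lesssim_pT^{-1/2},\qquad\|\tilde\zeta_i-\zeta_i\|\lesssim_pRT^{-1/2}.\tag{A.3}$$
Since $w_i^\top x_j=0$,
$$\widehat w_i^\top\widehat w_j=w_i^\top w_j+w_i^\top\zeta_j+w_j^\top\zeta_i+x_i^\top x_j+O_p(RT^{-1/2}).$$
If $\tau R\ge\epsilon$, use $|x_i^\top x_j|\lesssim_p\epsilon R$. Otherwise, use Lemma 4. In both cases, (A.2) yields
$$\widehat w_i^\top\widehat w_j-U_{ij}=w_i^\top w_j+w_i^\top\zeta_j+w_j^\top\zeta_i+O_p(\Phi/T_0+RT_0^{-1/2}).$$

The denominator of (4) is thus $\|C_e\|^2+o_p(1)$, because $\Phi\le T^{3/5}=o(T_0)$. Substituting $w_\mu=\alpha+\lambda_gC_e$, we obtain
$$\widehat\lambda_g-\lambda_g=\frac{C_e^\top(\zeta_\mu-\lambda_g\zeta_g)+\alpha^\top\zeta_g}{\|C_e\|^2+o_p(1)}+O_p(\Phi/T_0+RT_0^{-1/2}).\tag{A.4}$$
This proves (a).

For (b), put $\omega=\Phi/\sqrt T\to0$ and $R_T=\sqrt{L/T}/\bar\kappa\le1$. Then
$$\omega=\min\{\sqrt LR_T,\ R_T^{6/5}T^{1/10}\}\ge R_T^{6/5},\qquad R\le R_T\sqrt{T/T_0}.$$
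The remainder in (A.4), multiplied by $\sqrt T$, is therefore $O_p((\omega+\omega^{5/6})/\varrho)=o_p(1)$.

Up to $O_p(1/T)$, the numerator in (A.4) is the block-0 average of $\|C_e\|^2(\varphi_t-\mathrm E\varphi_t)$. This block has $(1-o(1))T$ observations, and $\varphi_t$ has bounded fourth moment. Its linear and quadratic parts are uncorrelated, and $\mathrm{Cov}(C_e^\top r_t,g_t)=\|C_e\|^2$. Hence
$$\Omega\ge\mathrm{Var}(C_e^\top r_t)/\|C_e\|^4\ge1/K.$$
Lyapunov's theorem gives the normal limit with $\Omega$ in place of $\widehat\Omega$.

Finally, $\varphi_t$ is a quadratic polynomial in the five variables $w_g^\top\dot r_t$, $w_\mu^\top\dot r_t$, $\theta_g^\top\dot h_t$, $\theta_\mu^\top\dot h_t$, and $\dot g_t$. Its coefficients depend only on $\lambda_g$ and $\|C_e\|$, which are consistently estimated. Since $R\to0$, conditionally on blocks 0 and 1 the errors in these five variables are Gaussian with variance $o_p(1)$. They therefore vanish in the empirical $L^4$ norm on block 5. By Hölder's inequality, the error in $\varphi_t$ vanishes in the empirical $L^2$ norm. Thus $\widehat\Omega-\Omega=o_p(1)$. □

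*Proof of Theorem 2.* We reveal $\mathcal Z$ and all $f_t$ to the statistician. Let $P_\nu^{\mathcal Z}$ be the law of the data under hypothesis $\nu$, averaged over $j_1,\dots,j_{s'}$. We bound the total variation distance $\mathrm E_{\mathcal Z}\mathrm{TV}(P_0^{\mathcal Z},P_1^{\mathcal Z})$ in four steps. Note that $\xi\sim\mathcal N(0,\sigma^2\Gamma_\nu)$ once $\mathcal Z$ is also averaged out.

*Step 1: fixing the mean.* Under either hypothesis, $q_1$ has mean $\bar q=3k\sigma^2$ and variance $10k\sigma^4$. Replace $\mu_0$ in (6) by the constant $a\bar q/(1+\bar q)$. The map $x\mapsto ax/(1+x)$ is 1-Lipschitz on $[0,\infty)$. The expected change in each law, in total variation, is therefore at most
$$\tfrac12\sqrt T\sqrt{10k}\,\sigma^2=\tfrac12c_1\sqrt{10kL^2/T}\le2c_1,$$
where we used $kL^2\le k^2L\le T$.

*Step 2: reduction to a sequence model.* After subtracting their known means, the first two coordinates of returns form a vector with conditional law $\mathcal N(\mathbf X\xi,I_{2T})$. Here $\mathbf X$ stacks two copies of the matrix with rows $f_t^\top$. By (G2), $\|\mathbf X\|^2\le18T$ with probability $1-o(1)$.

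On that event, the data can be generated from $Y\sim\mathcal N(\xi,I/(18T))$ by adding independent $\mathcal N(0,I-\mathbf X\mathbf X^\top/(18T))$ noise to $\mathbf XY$. Up to $o(1)$, it therefore suffices to compare the laws $Q_\nu^{\mathcal Z}$ of $Y$ given $\mathcal Z$.

*Step 3: the sparse mixture is almost Gaussian.* Let
$$Q_\nu=\mathrm E_{\mathcal Z}Q_\nu^{\mathcal Z}=\mathcal N\big(0,\ \sigma^2\Gamma_\nu+I/(18T)\big).$$
Let $\xi'$ be a second draw from (5), with the same $\mathcal Z$ and independent indices. Writing $\phi_\xi$ for the density of $Y$ given $\xi$, and $\phi$ for the density of $Q_\nu$, we have
$$1+\mathrm E_{\mathcal Z}\,\chi^2(Q_\nu^{\mathcal Z}\|Q_\nu)=\mathrm E\int\frac{\phi_\xi\phi_{\xi'}}{\phi}.$$

The number $J$ of coinciding indices is $\mathrm{Binomial}(s',1/N)$. Given the indices, $\xi$ and $\xi'$ share a Gaussian component with covariance $(J/s')\sigma^2\Gamma_\nu$, and their remaining components are independent. Integrate out those remaining components. The resulting expression factors over coordinates.

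For a bivariate normal pair $(X,Y)$ with correlation $\rho$, direct integration gives $\mathrm E\int\phi(y|X)^2/\phi(y)\,dy=(1-\rho^2)^{-1}$. A coordinate with signal-to-noise variance ratio $\gamma$ has $\rho^2=(J/s')\gamma/(1+\gamma)$. It therefore contributes at most $1+J\gamma/s'$. These ratios sum to
$$18T\sigma^2\,\mathrm{tr}\,\Gamma_\nu\le54c_1L\le(s'/6)\log p,$$
because $s\le3s'$. Since $s'/N\le2s^2/p\le2p^{-1/3}$,
$$1+\mathrm E_{\mathcal Z}\,\chi^2(Q_\nu^{\mathcal Z}\|Q_\nu)\le\mathrm E\,p^{J/6}\le\exp(s'p^{1/6}/N)\le\exp(2p^{-1/6}).$$
Thus $\mathrm E_{\mathcal Z}\mathrm{TV}(Q_\nu^{\mathcal Z},Q_\nu)\to0$.

*Step 4: comparing the Gaussian laws.* The laws $Q_1$ and $Q_0$ differ only in the $m$ tail coordinates. There the variance ratio is $1+\gamma$, with $\gamma=18c_1Lk^2/m^3\le18c_1/\sqrt m$. Hence
$$\mathrm{KL}(Q_1\|Q_0)=\tfrac m2\{\gamma-\log(1+\gamma)\}\le m\gamma^2/4\le81c_1^2 .$$
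Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_1)\le7c_1$. Combining the four steps,
$$\mathrm E_{\mathcal Z}\mathrm{TV}(P_0^{\mathcal Z},P_1^{\mathcal Z})\le11c_1+o(1).\tag{A.5}$$

By Lemma 5, with probability $1-o(1)$ over $\mathcal Z$, all the economies involved belong to $\mathcal P_a$, and
$$\lambda_g=-\frac{aq_2}{(1+q_1)(1+q)},\qquad q\le1.$$
Under hypothesis 0, $q_2=0$. Under hypothesis 1, $q_2$ is $\sigma^2k^2/m$ times an average of $m$ squared standard normals. Since $m\to\infty$, with probability $1-o(1)$,
$$|\lambda_g|\ge\frac{a\sigma^2k^2}{8m}\gtrsim\frac aT\min\{Lk,(Lk^2)^{3/5}\}\gtrsim\frac{a\Phi}T .$$
For each $\mathcal Z$, the two error probabilities of a test sum to at least $1-\mathrm{TV}(P_0^{\mathcal Z},P_1^{\mathcal Z})$. Averaging and using (A.5) proves the claim for a separation of order $a\Phi/T$.

For the separation $T^{-1/2}$, fix a $\mathcal Z$ as in Lemma 5, set $\xi=0$, and take $\mu_0\in\{0,T^{-1/2}/10\}$. Then $\lambda_g=\mu_0$, and the two laws are within $0.05$ in total variation. Using the larger of the two separations completes the proof. □

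### A.4 Proof of Propositions and Lemmas

*Proof of Proposition 1.* Form $s$ disjoint groups of $M=\lfloor p/s\rfloor$ controls, and consider supports with one member from each group. At most $2^sM^{s/2}$ such supports differ from a given one in fewer than $s/2$ groups. Greedy selection thus gives at least $(\sqrt M/2)^s$ supports that pairwise differ in at least $s/2$ groups. The logarithm of this number is of order $L$.

On each support, choose a vector $\delta$ with entries $\pm s^{-1/2}$ and $\|\delta\|_h^2\le K$. This is possible because the bound holds on average over signs. These vectors are at least 1 apart, so their images $C_h\delta$ are at least $\sqrt{\kappa'}$ apart. For a standard Gaussian vector $G$, Cauchy–Schwarz gives
$$\max_\delta G^\top C_h\delta\le\{K\,G^\top\mathrm{Var}(r_t)G\}^{1/2}.$$
The right side has expectation at most $K$, and (G4) gives $\sqrt{\kappa'L}\lesssim K$. □

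*Proof of Proposition 2.* Let $g_t$, $u_t$, and the $s$ entries of $h_t$ be independent standard normals. In orthonormal coordinates perpendicular to $\iota_n$, put
$$r_t=\big(g_t+u_t,\ \ 1+u_t,\ \ s^{-1/2}(h_t+\lambda_h)\big),\qquad\lambda_h=s^{-1/2}\iota_s .$$
With $e_1,e_2$ the first two coordinate vectors, we have $C_g=C_e=e_1$, $\alpha=e_2$, $\chi=0$, and $\lambda_g=0$. Assumptions 1–3 hold with $\kappa=1/s$.

Use full-sample moments, and let $\widehat P$ project on the columns of $\widehat C_h$. By (G1), $\widehat C_g-e_1$ and $\bar r-\widehat C_h\lambda_h-e_2$ have norms $O_p(T^{-1/2})$. Therefore
$$\widehat\lambda_g^{\,\mathrm{OLS}}=\frac{-e_1^\top\widehat Pe_2+O_p(T^{-1/2})}{1-e_1^\top\widehat Pe_1+O_p(T^{-1/2})}.$$

Put $v_i=\widehat C_h^\top e_i$. Given all $(g_t,u_t)$, the $s$ coordinate pairs of $(v_1,v_2)$ are independent centered Gaussians. Their covariance is the sample covariance of $(g_t+u_t,u_t)$, divided by $T-1$. Hence $v_1^\top v_2=(1+o_p(1))s/T$ and $\|v_i\|^2\lesssim_ps/T$. By (G2) and $s^2=o(T)$,
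$$s\,\widehat C_h^\top\widehat C_h=\widehat{\mathrm{Var}}(h_t)^2+s(v_1v_1^\top+v_2v_2^\top)=I+o_p(1)$$
in operator norm. Substitution into $e_i^\top\widehat Pe_j=v_i^\top(\widehat C_h^\top\widehat C_h)^{-1}v_j$ proves the result. □

**Lemma 1.** *Let $V$ be a fixed space of combinations of controls, and let $j^*\ge1$ satisfy $\dim V+j^*L=o(T_0)$. On any one of blocks 1–6, the following holds with probability $1-o(1)$. For all $1\le j\le j^*$, all $W\in\mathcal W_j(V)$, and every basis $X$ of $W$ with $\mathrm{Var}(X)=I$,*
$$\|\widehat{\mathrm{Var}}(X)-I\|^2+\|\widehat C_X-C_X\|_{\mathrm F}^2\lesssim\dim V/T_0+j\epsilon^2,$$
*where $C_X=\mathrm{Cov}(r_t,X)$.*

*Proof.* First fix a space of dimension $d$. Sample covariances are distributed as second moments of $T_0$ centered observations. Write $\dot r_t=C_XX_t+u_t$, with $X_t$ centered and $u_t$ independent of $X_t$. Then $\|C_X\|_{\mathrm F}^2+\mathrm{tr}\,\mathrm{Var}(u_t)\le K$, and
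$$\widehat C_X-C_X=C_X\{\widehat{\mathrm{Var}}(X)-I\}+\widehat{\mathrm{Cov}}(u,X).$$
Given $X$, the last term is Gaussian with covariance $\widehat{\mathrm{Var}}(X)\otimes\mathrm{Var}(u_t)/T_0$. By (G2), for $d+x\le T_0$, the left side in the lemma is $\lesssim(d+x)/T_0$ with probability at least $1-3e^{-x}$. This bound passes to subspaces.

Every $W\in\mathcal W_j(V)$ lies in the span of $V$ and at most $2sj$ individual controls. At most $e^{2jL}$ such spans are needed. Take $x=3jL$. The total failure probability is at most $3\sum_{j\ge1}e^{-jL}\to0$. □

**Lemma 2.** *Under the conditions of Theorem 1, $\|\Delta_i\|_h\lesssim_pR$ and $\|x_i\|^2\lesssim_p\epsilon R$.*

*Proof.* Work in block 1 and omit $i$. By Lemma 1, with probability $1-o(1)$, the sample and population variances of every atom agree within a factor of two. Moreover, $\|(\widehat C_h-C_h)\delta\|\lesssim\epsilon\|\delta\|_h$ for all $2s$-sparse $\delta$. Thus $\theta$ is feasible in (1.a), and $\|\Delta\|_h\lesssim1$.

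Write $\widehat y-\widehat C_h\theta=w+\zeta$, where $\|\zeta\|^2\lesssim_p1/T_0\le\epsilon^2$ by (G1). Optimality and $C_h^\top w=0$ give
$$\|\widehat C_h\Delta\|^2\le2|w^\top(\widehat C_h-C_h)\Delta|+2\|\zeta\|\,\|\widehat C_h\Delta\|.$$
It follows that
$$\kappa\|\Delta\|_h^2\le\|C_h\Delta\|^2\lesssim_p\epsilon\|\Delta\|_h+\epsilon^2.$$
Since $\kappa\le1$, we obtain $\|\Delta\|_h\lesssim_p1\wedge(\epsilon/\kappa)=R$. The second claim follows from the same display and $\epsilon\le R$. □

**Lemma 3.** *Under the conditions of Theorem 1, with probability $1-o(1)$, step (1.b) gives $\dim V_3\lesssim1/\tau$ and $I/2\preceq\mathrm{Var}(F_t)\preceq2I$, and every $2s$-sparse $\delta$ satisfies*
$$\min_b\{\|C_h\delta-C_Fb\|^2+\tau\|b\|^2\}\lesssim\tau\|\delta\|_h^2 .$$

*Proof.* For nested spaces $W\subseteq W'$, let $G(W,W')$ be the increase in total explained return variance from enlarging $W$ to $W'$. Let $\widehat G(W,W')$ be its sample analogue. Then $\sqrt G$ is the population distance from the population regression function on $W'$ to the functions with all coordinates in $W$. The same description holds for $\sqrt{\widehat G}$, using the fitted regression and the sample norm.

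On the event of Lemma 1, the two norms agree within a factor of $\sqrt2$ on $W'\in\mathcal W_j(V)$. In a population-orthonormal basis $X$ of $W'$, the two coefficient matrices differ by
$$\|\widehat C_X\widehat{\mathrm{Var}}(X)^{-1}-C_X\|_{\mathrm F}\lesssim(\dim V/T_0+j\epsilon^2)^{1/2}.$$
The triangle inequality therefore gives a constant $K_1$ such that
$$G\le4\widehat G+K_1(\dim V/T_0+j\epsilon^2),\qquad\widehat G\le4G+K_1(\dim V/T_0+j\epsilon^2).\tag{A.6}$$

Put $\bar j=\lceil3K/\tau\rceil$. With probability $1-o(1)$, total sample return variance is at most $2K$ in blocks 2 and 3. Comparison with $j=0$ then gives $j_2,j_3\le\bar j$. By (A.1), $\bar jL=o(T_0)$, and eventually $K_1\epsilon^2\le\tau$. We may thus use Lemma 1 and (A.6) with $j^*=2\bar j$, first on block 2 with $V=\{0\}$, and then conditionally on block 3 with $V=V_2$. This already proves the claims about dimension and $\mathrm{Var}(F_t)$.

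For $1\le j\le\bar j$ and $W'\in\mathcal W_j(V_2)$, near-optimality in block 2 gives $\widehat G^{(2)}(V_2,W')\le2\tau j$. Since $W'\in\mathcal W_{j_2+j}(\{0\})$,
$$G(V_2,W')\le9\tau j+K_1\bar j\epsilon^2.$$
If $j_3\ge1$, comparison with $(0,V_2)$ in block 3 now yields
$$39\tau j_3\le\widehat G^{(3)}(V_2,V_3)\le37\tau j_3+5K_1\bar j\epsilon^2 .$$
Hence $j_3\lesssim\epsilon^2/\tau^2$.

Finally, let $W'$ be spanned by $V_3$ and the atom $\delta^\top h_t$. Near-optimality gives $\widehat G^{(3)}(V_3,W')\le41\tau$. By (A.6) and (A.1),
$$G(V_3,W')\lesssim\tau+(\tau T_0)^{-1}+\epsilon^4/\tau^2\lesssim\tau.$$
Let $b^\top F_t$ be the population projection of $\delta^\top h_t$ on $V_3$. Then $\|b\|^2\le2\|\delta\|_h^2$, and
$$\|C_h\delta-C_Fb\|^2=G(V_3,W')\,\mathrm{Var}(\delta^\top h_t-b^\top F_t)\lesssim\tau\|\delta\|_h^2.\qquad\square$$

**Lemma 4.** *Under the conditions of Theorem 1, if $\tau R<\epsilon$, then $U_{ij}=x_i^\top x_j+O_p(\tau R^2+RT_0^{-1/2})$.*

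*Proof.* Work on the event of Lemma 3. Abbreviate $C=C_F$, $\widehat C=\widehat C_F^{(4)}$, and $E=\widehat C-C$. By (G1) and (A.1), $\|E\|_{\mathrm F}^2\lesssim_p(\tau T_0)^{-1}\le\tau$. Since $\|\widehat CB^{1/2}\|\le1$,
$$\|B\|\le1/\tau,\qquad\|B\|_{\mathrm F}^2\lesssim\tau^{-3},\qquad\|CB^{1/2}\|\lesssim_p1.\tag{A.7}$$

*Sampling error.* Condition on blocks 0–4. The vectors $\widehat C_F^{(5)\top}\widehat w_i$ and $\widehat C_F^{(6)\top}\widehat w_j$ are independent, and their covariance matrices have norms $O_p(1/T_0)$ by (G1). Their means are $v_i$ and $v_j$, where $v_i=C^\top(x_i+\tilde\zeta_i)$ because $C^\top w_i=0$.

By (A.3) and (A.7), $\|Bv_i\|^2\lesssim_p\epsilon R/\tau$. The conditional variance of $U_{ij}$ is therefore
$$\lesssim_p\frac{\|Bv_i\|^2+\|Bv_j\|^2}{T_0}+\frac{\|B\|_{\mathrm F}^2}{T_0^2}\lesssim_p\frac{\epsilon R}{\tau T_0}+\frac1{\tau^3T_0^2}\le2(\tau R^2)^2,$$
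where the last step uses (A.1). Its conditional mean is $v_i^\top Bv_j$. Thus
$$U_{ij}=x_i^\top CBC^\top x_j+O_p(\tau R^2+RT^{-1/2}).\tag{A.8}$$

*Regularization error.* Let $B_0=(C^\top C+\tau I)^{-1}$ and $b_i=B_0C^\top x_i$. By Lemmas 2 and 3,
$$x_i^\top(I-CB_0C^\top)x_i=\min_b\{\|x_i-Cb\|^2+\tau\|b\|^2\}\lesssim_p\tau R^2 .$$
The minimum is attained at $b_i$, so $\|b_i\|\lesssim_pR$. Also, $0\preceq CB_0C^\top\preceq I$, which gives $\|Cb_i\|\le\|x_i\|$ and, by Cauchy–Schwarz,
$$x_i^\top CB_0C^\top x_j=x_i^\top x_j+O_p(\tau R^2).\tag{A.9}$$

*Error in the inverse.* Put $D=B^{-1}-B_0^{-1}=\widehat C^\top E+E^\top C$. The identity $B-B_0=-B_0DB_0+B_0DBDB_0$ gives
$$x_i^\top C(B-B_0)C^\top x_j=-b_i^\top Db_j+b_i^\top DBDb_j.$$
The vectors $b_i$ depend only on blocks 1–3. Applying (G1) conditionally,
$$\|Eb_i\|^2\lesssim_pR^2/T_0,\qquad\|E^\top Cb_i\|^2\lesssim_p\epsilon R/(\tau T_0).$$
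Hence $|b_i^\top Db_j|\lesssim_pRT_0^{-1/2}$. Using $\epsilon R\le\sqrt\tau$ and (A.1), we also get
$$\|B^{1/2}Db_i\|^2\le2\|Eb_i\|^2+\frac2\tau\|E^\top Cb_i\|^2\lesssim_p\frac{R^2}{T_0}+\frac{\epsilon R}{\tau^2T_0}\lesssim\tau R^2 .$$
These bounds, together with (A.8) and (A.9), prove the lemma. □

**Lemma 5.** *Under the conditions of Theorem 2, the following holds with probability $1-o(1)$ over $\mathcal Z$. For every $\mu_0\in[0,1]$, and every $\xi$ that is zero or of the form (5), the economy (6) belongs to $\mathcal P_a$, with $q\le1$ and*
$$\lambda_g=\mu_0-\frac{aq}{1+q}.$$

*Proof.* Let $\mathbf Z_1$ and $\mathbf Z_2$ collect the first and second $k$-blocks of all vectors in $\mathcal Z$. Let $\mathbf Z_3$ collect the tail blocks of the vectors with $\nu=1$, multiplied by $m/k$. Since $m\ge k\ge K_0L$, all three matrices satisfy (G3) with probability $1-o(1)$. We work on that event.

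*Strength.* Take a $2s$-sparse $\delta$. Denote its coefficients on the controls $Z^\top f_t$ and $(\Lambda Z)^\top f_t$ by $d$ and $d'$, with zeros for absent controls. Then $\delta^\top h_t=\pi^\top f_t$, where
$$\pi=\big(\mathbf Z_1(d+d'),\ \ \mathbf Z_2(d+2d'),\ \ \mathbf Z_3(\tfrac kmd+d')_{\nu=1}\big).$$
The quantity $\|d+d'\|^2+\|d+2d'\|^2$ lies between $\|\delta\|^2/7$ and $7\|\delta\|^2$. Therefore
$$\frac{\|\delta\|^2}{14}\le\|\delta\|_h^2=\|\pi\|^2\le18\|\delta\|^2,\qquad\|C_h\delta\|^2\ge\|A\pi\|^2\ge\frac{\|\delta\|^2}{28k}.\tag{A.10}$$
Assumption 3 follows because $1/(504k)\ge\kappa$.

*Sparsity.* Put $b=A^{-2}\xi=k\Lambda\xi$. Each of $\xi^\top f_t$ and $b^\top f_t$ is a combination of $s'$ controls, with coefficient norms at most $\sigma$ and $k\sigma$, respectively. All combinations of the two are thus supported on one set of at most $s$ controls. By (A.10) and $k^2\sigma^2\le c_1$, we have $\|b\|\le1$, $\|\xi\|\le1$, and $q=\xi^\top b\le1$.

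*Projections.* The matrix $C_f=\mathrm{Cov}(r_t,f_t)$ stacks $\xi^\top$, $\xi^\top$, and $A$. Its range contains that of $C_h$. Also, $C_g=e_1+C_f\xi$ and $C_fb=(q,q,A^{-1}\xi)$. Substitution shows that the decompositions in (1) and (2) hold with the stated $\lambda_g$ and
$$C_e=\frac{(1+q,\,-q,\,-A^{-1}\xi)}{1+2q},\qquad\chi^\top h_t=\Big(\xi+\frac b{1+2q}\Big)^{\!\top}f_t,$$
$$\alpha=\frac{a\,(0,\,1,\,-A^{-1}\xi)}{1+q},\qquad\lambda_h^\top h_t=\Big(\frac{ab}{1+q}-\lambda_g\xi\Big)^{\!\top}f_t .$$
The orthogonality conditions follow from $C_f^\top C_e=0$, $C_f^\top\alpha=0$, and $e_1^\top\alpha=0$. This verifies Assumption 2. The time-series projection of $\dot g_t$ on $h_t$ is $\xi^\top f_t$, which is also sparse.

*Moments.* We have $\|C_e\|^2=(1+q)/(1+2q)\ge1/2$ and $\|\alpha\|^2=a^2/(1+q)\le a^2$. Moreover, $|\lambda_g|\le1$, $\mathrm{Var}(g_t)\le2$, and $\|\chi\|_h,\|\lambda_h\|_h\le2$. Finally, $\mathrm{tr}\,A^2=5/2$, so
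$$\mathrm E\|r_t\|^2=\mu_0^2+a^2+2(1+\|\xi\|^2)+5/2<K .$$
Assumption 1 holds, and every factor is traded by construction. □
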